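# The sharp cost of Fourier sampling along lines for images with arbitrary support

Claude

*Autonomous unpublished manuscript*

## Abstract

In Magnetic Resonance Imaging (MRI), Fourier data are often acquired along straight lines. Boyer, Weiss and Bigot proposed drawing these lines at random so that their marginal density imitates a good density of isolated samples. We determine how much such lines measure. The image belongs to $L^2(\mathbb R^d)$ and is supported in a set $S$ of finite volume and arbitrary shape. The lines form a stationary Poisson process with any distribution of directions.

In the plane, the image is almost surely determined as soon as $|S|$ does not exceed the density $c$ of *crossings* between lines. Over supports of area $v$, the largest dimension per unit area of the space of invisible images is exactly $(\sqrt v-\sqrt c)_+^2$. For each individual $S$ we give a criterion based on one-dimensional projections. It is exact for $d\ge3$, and exact up to a sharp factor $2$ for $d=2$.

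We deduce the infimal length density of a family of lines that stably samples every compact support of volume at most $v$, with constants depending on the support. It equals $\sqrt{\pi v}$ in the plane and $(\pi v^2/6)^{1/3}$ in dimension three. In a local high-resolution, low-noise limit, these results give a convex criterion for variable density sampling. They concern identifiability and stability, not $\ell^1$ decoding.

## 1 Introduction

Compressed sensing relates the number of measurements to the size of the support of a signal, regardless of its shape. For isolated Fourier measurements in the continuous setting, the relation is known exactly. Landau [La] proved that stable sampling of images supported in $S$ requires $|S|$ samples per unit volume of $k$-space. Olevskii and Ulanovskii [OU], and Matei and Meyer [MM], constructed *universal* sets of density $v$ that stably sample every compact $S$ with $|S|<v$. See [BFLT] for recent work on universal completeness, and [Gh] for random sets.

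MRI scanners do not acquire isolated samples. Boyer, Weiss and Bigot [BWB] therefore draw blocks from a dictionary of straight lines with arbitrary directions and offsets. Their drawing distribution $\pi$ is chosen so that its marginal $M\pi$ on frequencies is close to a target density $p$. In their experiments this often beats radial sampling. Two questions remain. How many isolated samples is a random family of lines worth? Which feature of $\pi$ decides this?

Existing theory does not answer them. The block sampling bounds of [BBW1, BBW2] and the tomographic bounds of [AFST] hold up to constants and logarithms. For unstructured supports they ask for about one line per nonzero coefficient. Sharp constants are available in mobile sampling [UV, GRUV, JM, JMV, RUZ]. These results concern convex sets, or parallel lines, for which the problem splits into slices. A set of small volume, such as a vessel tree, can have an arbitrarily large convex hull and long slices.

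In this paper we answer both questions for supports of any shape.

- In the plane, stationary Poisson lines are worth, in the worst case, exactly one sample per crossing (Theorem 3.3).
- For a given support, uniqueness is governed by a condition of Hall type: no subset may have more volume than the lines can record of its projections (Theorem 3.2). The condition is exact for $d\ge3$. In the plane, crossings cost at most a factor $2$.
- The Landau and Olevskii–Ulanovskii theorems have a sharp analogue for lines in every dimension $d\ge2$ (Theorem 3.4). Some restriction on the curves is needed, since general trajectories can have arbitrarily small density [GRUV].

The main idea is to add lines gradually and to follow the dimension of the space of invisible images. We use the von Neumann dimension [Lu], the Mecke and Margulis–Russo formulas [LP], and the classical zonoid of a line process [SW]. The study of rank increments is inspired by results on generic lines [HH] and secant varieties [Ad, BC]. The passage from periodic to universal families follows the perturbation method of [OU].

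Section 2 fixes the notation and Section 3 states the results. Section 4 analyzes random lines. Section 5 returns to variable density sampling. The longer proofs are in the appendices.

## 2 Notation

Throughout, $d\ge2$. We write $|\cdot|$ for Lebesgue measure, $B_R$ for the centered ball of radius $R$, and $\beta_d=|B_1|$. We set
$$\gamma_2=2,\qquad \gamma_d=1\quad(d\ge3).$$

Let $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$. For $|S|<\infty$, the space $PW_S=\{\hat f:f\in L^2(S)\}$ consists of continuous functions. Its reproducing kernels are denoted $k_\xi$. For a closed subspace $V$ with orthogonal projector $\Pi_V$, put
$$\kappa_V(\xi)=\|\Pi_Vk_\xi\|^2=\sup\{|F(\xi)|^2:F\in V,\ \|F\|\le1\}\le|S|.$$

A direction is a unit vector modulo sign. Let $\lambda$ be a finite measure on directions, with total mass $|\lambda|$. It defines a translation invariant measure $\mu_\lambda$ on lines by
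$$\int g\,d\mu_\lambda=\iint_{\theta^\perp}g(z+\mathbb R\theta)\,dz\,d\lambda(\theta).$$
For $K$ compact, let $\theta\cdot K=\{\theta\cdot x:x\in K\}$ and
$$\Psi_\lambda(K)=\int|\theta\cdot K|\,d\lambda(\theta),\qquad I(\lambda)=\inf\{\Psi_\lambda(C):C\text{ symmetric convex body},\ |C|=1\}.$$
If $\lambda$ is isotropic, Urysohn's inequality (balls minimize mean width at given volume) gives $I(\lambda)=2|\lambda|\beta_d^{-1/d}$.

When $d=2$, we also set
$$b_\lambda(\theta)=\int|\sin\angle(\theta,\theta')|\,d\lambda(\theta'),\qquad c(\lambda)=\frac12\int b_\lambda\,d\lambda .$$
The zonoid $Z_\lambda$ is the symmetric convex set with widths $|\theta\cdot Z_\lambda|=b_\lambda(\theta)$. Its area is $c(\lambda)$ and its perimeter is $2|\lambda|$. For convex $C$, the number $\Psi_\lambda(C)$ is twice the mixed area of $C$ and $Z_\lambda$. Minkowski's inequality [Sc] therefore gives
$$I(\lambda)=2\sqrt{c(\lambda)}.\tag{1}$$

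## 3 Sampling along lines

### 3.1 Problem setting

Let $\Gamma_\lambda$ be the Poisson process of lines with intensity $\mu_\lambda$. It is the local limit of independent drawings of lines (Section 5). Its mean length per unit volume is $|\lambda|$. In the plane, it cuts a fixed line of direction $\theta$ along a Poisson process of intensity $b_\lambda(\theta)$, and $c(\lambda)$ is its mean number of crossings per unit area.

The images supported in $S$ that are invisible from a set $\Gamma$ correspond to
$$V(S,\Gamma)=\{F\in PW_S:F=0\text{ on }\Gamma\}.$$
We measure this space by its dimension per unit volume,
$$D_\lambda(S)=\mathbb E\,\kappa_{V(S,\Gamma_\lambda)}(0).$$
Without measurements, $D_0(S)=|S|$ is Landau's density. Proposition 5.1 will identify $D_\lambda(S)$ with a reconstruction error.

**Proposition 3.1.** *Let $S\subset S'$ be measurable sets of finite volume.*

1. *We have $0\le D_\lambda(S')-D_\lambda(S)\le|S'\setminus S|$.*
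2. *If $D_\lambda(S)=0$, then $V(S,\Gamma_\lambda)=\{0\}$ almost surely (a.s.).*
3. *If $D_\lambda(S)>0$, then $V(S,\Gamma_\lambda)\ne\{0\}$ a.s. If moreover $S$ is bounded, then $\kappa_{V(S,\Gamma_\lambda)}(0)>0$ a.s.*

*Proof.* See Appendix A. ∎

### 3.2 Random lines

#### A criterion for each support

For an image supported in $K$, a line of direction $\theta$ carries at most $|\theta\cdot K|$ degrees of freedom per unit length. The excess of unknowns over measurements is thus
$$\Phi_\lambda(S)=\sup\{|K|-\Psi_\lambda(K):K\subset S\text{ compact, possibly empty}\}.$$

**Theorem 3.2.** *For every $\lambda$ and every measurable $S$ of finite volume,*
$$\Phi_\lambda(S)\le D_\lambda(S)\le\Phi_{\lambda/2}(S)\quad(d=2),\qquad\qquad D_\lambda(S)=\Phi_\lambda(S)\quad(d\ge3).$$

For $d\ge3$, the lines therefore determine all images supported in $S$ a.s. if and only if $|K|\le\Psi_\lambda(K)$ for all compact $K\subset S$.

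#### The worst support of given volume

Define the critical volume
$$\sigma(\lambda)=\big(I(\lambda)/\gamma_d\big)^{d/(d-1)}.$$
In the plane, $\sigma(\lambda)=c(\lambda)$ by (1).

**Theorem 3.3.** *For every $\lambda$ and every $v>0$,*
$$\sup_{|S|=v}D_\lambda(S)=\begin{cases}\big(\sqrt v-\sqrt{c(\lambda)}\big)_+^2,&d=2,\\[2pt]\big(v-I(\lambda)v^{1/d}\big)_+,&d\ge3.\end{cases}$$
*This supremum vanishes if and only if $v\le\sigma(\lambda)$. If $d=2$ and $c(\lambda)>0$, it is attained by a dilate of $Z_\lambda$.*

*Moreover, almost surely, every nonzero compactly supported $f\in L^2(\mathbb R^d)$ with $\hat f=0$ on $\Gamma_\lambda$ satisfies $|\operatorname{supp}f|\ge\sigma(\lambda)$.*

In particular, one realization identifies all images whose unknown compact support has volume less than $\sigma(\lambda)/2$.

#### A toy example

In the plane, share a length density $\ell$ equally among $J$ equiangular directions. Then
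$$c(\lambda)=\frac{\ell^2}{2J}\cot\frac{\pi}{2J}.$$
The critical area is $0$ for $J=1$ and $\ell^2/4$ for $J=2$. It tends to $\ell^2/\pi$ as $J\to\infty$. All these schemes have the same length density at every frequency.

The factor $2$ of Theorem 3.2 cannot be improved. Let $c(\lambda)>0$ and $S=Z_\lambda$. By Lemma 4.3 below, $\Phi_{t\lambda}(S)=0$ exactly when $t\ge1/2$. By Theorem 3.3, $D_{t\lambda}(S)=0$ exactly when $t\ge1$.

### 3.3 Stable and universal sampling

Poisson lines leave arbitrarily large holes, so stability calls for more regular families. We say that a family $\Gamma$ of lines is *stable for $S$* if the number of its lines meeting a unit ball is uniformly bounded and
$$\|F\|^2\le C_S\int_\Gamma|F|^2\qquad(F\in PW_S).$$
The integral is with respect to length. The lower length density of $\Gamma$ is
$$\ell^-(\Gamma)=\liminf_{R\to\infty}\ \inf_\xi\frac{\operatorname{length}(\Gamma\cap(\xi+B_R))}{|B_R|}.$$
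The density is *uniform* if the ratio converges uniformly in $\xi$.

We call $\lambda$ *rational* if $\lambda=\sum_{j=1}^Ja_j|u_j|\,\delta_{u_j/|u_j|}$. Here the $a_j$ are positive rationals, and the $u_j$ are pairwise non-parallel primitive integer vectors that include the canonical basis.

**Theorem 3.4.**

1. *Let $\lambda$ be rational. There is a family of lines of uniform length density $|\lambda|$ that is stable for every compact $S$ such that $D_{t\lambda}(S)=0$ for some $t<1$. In particular, it is stable for every compact $S$ with $|S|<\sigma(\lambda)$.*
2. *Let $v>0$. Over all families of lines that are stable for every compact set of volume at most $v$,*
$$\inf_\Gamma\ \ell^-(\Gamma)=\frac{\gamma_d}{2}\,\beta_d^{1/d}\,v^{1-1/d}.$$

*Proof.* See Appendices C and D. ∎

For $d\ge3$, this value is the volume $v$ divided by the diameter of the ball of volume $v$, as a count of degrees of freedom predicts. In the plane it is twice as large.

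## 4 Analysis of the invisible space

### 4.1 The effect of adding lines

In this section $S$ is bounded, unless stated otherwise. We identify $L=\mathbb R\theta$ with $\mathbb R$. Restriction to $L$ is a bounded map from $PW_S$ to $PW_{\theta\cdot\overline S}\subset L^2(\mathbb R)$. Let $W$ be the closure of $V(S,\Gamma_\lambda)|_L$, and put
$$w_\lambda(\theta;S)=\mathbb E\,\kappa_W(0).$$
This is the amount of new information per unit length that a further line of direction $\theta$ would bring. Note that $w_0(\theta;S)\le|\theta\cdot\overline S|$.

**Proposition 4.1.** *For all $\lambda,\lambda'$ and almost every $t>0$,*
$$D_\lambda(S)-D_{\lambda+\lambda'}(S)\le\int w_\lambda(\theta;S)\,d\lambda'(\theta),\tag{2}$$
$$-\frac{d}{dt}D_{t\lambda}(S)\ge\int w_{t\lambda}(\theta;S)\,d\lambda(\theta).\tag{3}$$

*Proof.* See Appendix A. ∎

Inequalities such as (3) can be integrated, because a nonincreasing function $g$ satisfies $g(a)-g(b)\ge\int_a^b(-g')$.

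### 4.2 Proof of Theorem 3.2

The measurable sets $T\subset S$ such that $V(S,\Gamma_\lambda)\subset PW_T$ a.s. are closed under countable intersections. Let $T$ be one of least volume. Up to a null set, it is contained in all the others. The next proposition is the key estimate.

**Proposition 4.2.** *Let $O\supset T$ be bounded and open. Let $K\subset T$ be a compact set of Lebesgue density points of $T$. For every $\theta$ and $0<t\le1$,*
$$w_{t\lambda}(\theta;O)\ge\begin{cases}(1-t)\,|\theta\cdot K|,&d=2,\\ |\theta\cdot K|,&d\ge3.\end{cases}$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.2.* For compact $K\subset S$, inequality (2) applied to the pair $(0,\lambda)$ gives
$$D_\lambda(S)\ge D_\lambda(K)\ge|K|-\Psi_\lambda(K).$$
This is the lower bound, and it does not require $S$ to be bounded.

For the upper bound, take $O$ and $K$ as in Proposition 4.2. We have $V(S,\Gamma_\lambda)\subset V(O,\Gamma_\lambda)$ a.s. Integrating (3) over $[0,1]$ gives
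$$D_\lambda(S)\le D_\lambda(O)\le|O|-\gamma_d^{-1}\Psi_\lambda(K)\le\Phi_{\lambda/\gamma_d}(S)+|O\setminus K|.$$
The last term can be made arbitrarily small. For unbounded $S$, apply this to $S\cap B_R$ and use Proposition 3.1. ∎

### 4.3 Isoperimetric inequalities

**Lemma 4.3.** *Every compact $K$ satisfies $\Psi_\lambda(K)\ge I(\lambda)|K|^{1/d}$.*

*Proof.* Assume $|K|>0$. The Brascamp–Lieb–Luttinger inequality [BLL] says that $\int_{\mathbb R^d}\prod_{j\le J}g_j(\theta_j\cdot x)\,dx$ does not decrease when the functions $g_j\ge0$ are replaced by their symmetric decreasing rearrangements. Taking $g_j=\mathbf 1_{\theta_j\cdot K}$ shows that any finite intersection of the slabs $\{|\theta\cdot x|\le|\theta\cdot K|/2\}$ has volume at least $|K|$.

The intersection $C$ of all these closed slabs equals a countable subintersection. Hence $|C|\ge|K|$, and $\Psi_\lambda(K)\ge\Psi_\lambda(C)\ge I(\lambda)|C|^{1/d}$. ∎

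In the plane, the invisible space satisfies the same inequality. This rests on the fact that each crossing removes one degree of freedom from a line. We omit $S$ from the notation.

**Proposition 4.4.** *Let $d=2$. If $D_{\lambda+\lambda'}>0$, then for every $\theta$,*
$$0<w_{\lambda+\lambda'}(\theta)\le w_\lambda(\theta)-b_{\lambda'}(\theta).\tag{4}$$
*In all cases,*
$$D_\lambda-D_{\lambda+\lambda'}\le\int_0^1\!\!\int(w_\lambda-s\,b_{\lambda'})_+\,d\lambda'\,ds.\tag{5}$$

*Proof.* See Appendix A. ∎

**Proposition 4.5.** *If $d=2$, then $\int w_\lambda\,d\lambda'\ge2\sqrt{c(\lambda')D_\lambda}$ for all $\lambda,\lambda'$.*

*Proof.* Assume $D_\lambda>0$, so that $w_\lambda>0$ everywhere. For $J\ge2$ distinct directions, consider the symmetric polygon
$$C_J=\bigcap_{j\le J}\{x:|\theta_j\cdot x|\le w_\lambda(\theta_j)/2\}.$$
It equals $Z_\nu$, where $\nu$ gives to $\theta_j$ the length of an edge with normal $\theta_j$, or $0$ if there is none. On the support of $\nu$ we have $b_\nu=w_\lambda$. Thus (4) forces $D_{\lambda+\nu}=0$, and (5) gives
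$$D_\lambda\le\tfrac12\int b_\nu\,d\nu=|C_J|.$$
As in Lemma 4.3, the intersection $C$ over all directions has area at least $D_\lambda$. Its widths are at most $w_\lambda$, so (1) concludes the proof. ∎

### 4.4 Proof of Theorem 3.3

Let $d\ge3$. Theorem 3.2 and Lemma 4.3 give
$$D_\lambda(S)\le\max_{0\le u\le v}\big(u-I(\lambda)u^{1/d}\big)=\big(v-I(\lambda)v^{1/d}\big)_+,$$
by convexity. Convex bodies that nearly realize $I(\lambda)$ show that this is sharp. The same bodies give the supremum $v$ when $d=2$ and $c(\lambda)=0$.

Let $d=2$ and $c=c(\lambda)>0$. By Proposition 3.1, we may assume that $S$ is bounded. Put $D(t)=D_{t\lambda}(S)$. By (3) and Proposition 4.5, $-D'\ge2\sqrt{cD}$ almost everywhere. If $D(1)>0$, integration gives $\sqrt{D(1)}\le\sqrt v-\sqrt c$.

Conversely, let $S=rZ_\lambda$ with $r\ge1$, so that $v=r^2c$ and $w_0\le rb_\lambda$. Then (5) gives
$$D_\lambda(S)\ge r^2c-2c\int_0^1(r-s)\,ds=(r-1)^2c .$$

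For the last assertion, a compact set of volume less than $\sigma(\lambda)$ lies in a finite union of rational boxes of volume less than $\sigma(\lambda)$. There are countably many such unions, and Proposition 3.1 applies to each. ∎

## 5 Consequences for variable density sampling

### 5.1 The reconstruction error

We now draw finitely many independent lines, as in [BWB], but without rounding them to a grid. Let $\lambda_0$ be the uniform probability on directions. Let $\pi$ be a bounded continuous probability density on lines with respect to $\mu_{\lambda_0}$. Draw $m_N$ lines from $\pi$, where $m_N/N^{d-1}\to\delta<\infty$, and dilate them by $N$. Call the resulting family $\Gamma^N$. For $\omega\in\mathbb R^d$, put
$$d\lambda^\omega(\theta)=\delta\,\pi(\omega+\mathbb R\theta)\,d\lambda_0(\theta).$$
For a noise level $\eta>0$, define
$$e_\eta(\xi;\Gamma)=\sup\Big\{|F(\xi)|^2:F\in PW_S,\ \|F\|^2+\eta^{-2}\!\int_\Gamma|F|^2\le1\Big\}.$$
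By classical optimal recovery [GW], this is the least worst-case squared error for estimating $F(\xi)$ from $F|_\Gamma+\varepsilon$, under the constraint $\|F\|^2+\eta^{-2}\|\varepsilon\|^2\le1$.

**Proposition 5.1.** *For every bounded measurable $S$ and every $\omega$,*
$$\lim_{\eta\to0}\limsup_{N\to\infty}\mathbb E\,e_\eta(N\omega;\Gamma^N)=\lim_{\eta\to0}\liminf_{N\to\infty}\mathbb E\,e_\eta(N\omega;\Gamma^N)=D_{\lambda^\omega}(S).$$

*Proof.* See Appendix E. ∎

### 5.2 A variational formulation

Following Landau, we interpret a target density $p(\omega)$ of isolated samples as the volume of the supports to be resolved near the frequency $N\omega$. By Theorem 3.3, the limiting error vanishes for all bounded $S$ with $|S|\le p(\omega)$ if and only if $\sigma(\lambda^\omega)\ge p(\omega)$. With $\rho=\delta\pi$, minimizing the number of lines in this local model becomes
$$\inf_{\rho\ge0}\int\rho\,d\mu_{\lambda_0}\qquad\text{subject to}\qquad I(\lambda^\omega)\ge\gamma_d\,p(\omega)^{1-1/d}\quad\text{for all }\omega .$$
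This problem is convex, since $I$ is an infimum of linear functions.

Up to a weight depending on the direction, the marginal $M\pi$ of [BWB] corresponds to the total mass of $\lambda^\omega$. The new constraint differs from $M\pi\approx p$ in two ways.

- It involves $p^{1-1/d}$. The same exponent appears for travelling salesman trajectories [CCKW].
- It depends on the local variety of directions. It fails wherever $p>0$ and the lines are locally parallel, which is the geometry of radial lines away from the origin.

## 6 Conclusion

For supports of arbitrary shape, the worst-case value of planar Poisson lines is their density of crossings. In dimension at least three, counting degrees of freedom on subsets of the support is exact. The same thresholds give the optimal length density for universal stable sampling along lines.

Several questions remain open. We have no exact planar formula for a general individual support. The stability constants are not explicit, and we do not know whether the infimum in Theorem 3.4 is attained. Lines rounded to a grid and $\ell^1$ decoding are not covered.

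## Appendix A. Proofs of Propositions 3.1, 4.1 and 4.4

### Three tools

Let $G$ be $\mathbb Z^d$ or $\mathbb Z\theta$. Let $Q$ be the unit cube in the first case and the slab $\{0\le\theta\cdot\xi<1\}$ in the second. We work in countable direct sums of copies of $L^2(\mathbb R^d)$, and also of $L^2(\mathbb R\theta)$ in the second case. The summands may be indexed by random lines.

A subspace or operator is *stationary* if it is built from the Poisson processes by a measurable rule that commutes with the translations in $G$. All the closed subspaces below arise from reproducing kernels through countably many spans, complements and bounded maps, so they are measurable. For a stationary closed subspace $U$, set
$$\dim U=\mathbb E\operatorname{tr}(\mathbf 1_Q\Pi_U\mathbf 1_Q).$$
This is additive over orthogonal sums, and it vanishes only if $U=\{0\}$ a.s.

If $U\subset PW_S$, then $\dim U=\mathbb E\int_Q\kappa_U$. When $G=\mathbb Z^d$ and the rule commutes with all translations, this equals $\mathbb E\kappa_U(0)$. The same holds on the line $\mathbb R\theta$. Thus $D_\lambda$ and $w_\lambda$ are dimensions.

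**Lemma A.1.** *A bounded stationary operator $X$ defined on $U$ satisfies $\dim U=\dim\ker X+\dim\overline{XU}$.*

*Proof.* Let $Y$ be the partial isometry in the polar decomposition of $X$, extended by zero. By stationarity,
$$\dim(U\ominus\ker X)=\sum_{g\in G}\mathbb E\|\mathbf 1_{Q+g}Y\mathbf 1_Q\|_{HS}^2=\sum_{g\in G}\mathbb E\|\mathbf 1_QY\mathbf 1_{Q-g}\|_{HS}^2=\dim\overline{XU}.\qquad∎$$

**Lemma A.2.** *Let $(U_y)$ be closed subspaces of a space $PW_S$ on $\mathbb R^d$ or on $\mathbb R\theta$, indexed by Poisson lines. Assume that the family is stationary under all translations of that space. Then*
$$\dim\overline{\textstyle\sum_yU_y}\le\mathbb E\sum_y\kappa_{U_y}(0).$$

*Proof.* The right side equals $\dim\bigoplus_yU_y$, and we may assume it is finite. Let $\mathcal G\subset PW_S\oplus\bigoplus_yU_y$ be the graph of $F\mapsto(\Pi_{U_y}F)_y$ on its maximal domain. It is closed.

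Since $\sum_y\|\Pi_{U_y}k_\xi\|^2=\sum_y\kappa_{U_y}(\xi)$, the domain a.s. contains $k_\xi$ for all rational $\xi$, so it is dense. Lemma A.1 for the first projection of $\mathcal G$ gives $\dim\mathcal G=|S|$. The second projection has kernel $(\sum_yU_y)^\perp\oplus\{0\}$. Hence
$$|S|\le\dim\big(\textstyle\sum_yU_y\big)^\perp+\dim\bigoplus_yU_y.\qquad∎$$

**Lemma A.3.** *Let $P_t$ be a Poisson process of intensity $t\mu$. Let $\Xi$ be a bounded functional that does not increase when points are added. It may depend on independent randomness. Wherever the derivative exists,*
$$-\frac d{dt}\mathbb E\,\Xi(P_t)\ge\mathbb E\int\big(\Xi(P_t)-\Xi(P_t\cup\{y\})\big)\,d\mu(y).$$

*Proof.* Call the integrand $\Delta(y)$. Write $P_{t+h}=P_t\cup P'$, with $P'$ independent of intensity $h\mu$. Then $\Xi(P_t)-\Xi(P_{t+h})\ge\sup_{y\in P'}\Delta(y)$, an empty supremum being $0$. Given $P_t$, this supremum has mean
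$$\int_0^\infty\big(1-e^{-h\mu\{\Delta>u\}}\big)\,du.$$
Divide by $h$ and apply Fatou's lemma. ∎

### Proof of Proposition 3.1

For (1), apply Lemma A.1 to the projection of $V(S',\Gamma_\lambda)$ into $PW_{S'\setminus S}$. Its kernel is $V(S,\Gamma_\lambda)$. Point (2) holds because $D_\lambda(S)$ is a dimension.

For (3), choose a direction $a$ that is not an atom of $\lambda$. The $\mu_\lambda$-measure of the lines meeting both $B_R$ and $B_R+sa$ tends to $0$ as $s\to\infty$. Translations along $a$ are therefore mixing. So the invariant event $\{V(S,\Gamma_\lambda)\ne\{0\}\}$ has probability $0$ or $1$.

If $S$ is bounded, the elements of $PW_S$ are analytic. Then $V\ne\{0\}$ implies $\kappa_V(\xi)>0$ for almost every $\xi$. Fubini's theorem and stationarity give $\kappa_V(0)>0$ a.s. ∎

### Proof of Proposition 4.1

Let $V=V(S,\Gamma_\lambda)$. For a line $y$, let $U_y$ be the orthogonal complement in $V$ of the functions vanishing on $y$. With $L=\mathbb R\theta$, stationarity gives
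$$\int_{\theta^\perp}\mathbb E\kappa_{U_{z+L}}(0)\,dz=\int_{\theta^\perp}\mathbb E\kappa_{U_L}(-z)\,dz=\mathbb E\int_{0\le\theta\cdot\xi<1}\kappa_{U_L}(\xi)\,d\xi.$$
The last term is the dimension of $U_L$ for the group $\mathbb Z\theta$. Restriction to $L$ is injective on $U_L$ and has range $V|_L$. By Lemma A.1, this dimension is $w_\lambda(\theta;S)$. Hence
$$\mathbb E\int\kappa_{U_y}(0)\,d\mu_{\lambda'}(y)=\int w_\lambda(\theta;S)\,d\lambda'(\theta).\tag{6}$$

Adding an independent process $\Gamma_{\lambda'}$ removes from $V$ the closed span of the $U_y$, $y\in\Gamma_{\lambda'}$. Lemma A.2 and (6) give (2). Lemma A.3 with $\Xi(\Gamma)=\kappa_{V(S,\Gamma)}(0)$, together with (6) for the pair $(t\lambda,\lambda)$, gives (3). ∎

### Proof of Proposition 4.4

Let $W$ be the closure of $V(S,\Gamma_\lambda)|_L$, and let $b=b_{\lambda'}(\theta)$. An independent process $\Gamma_{\lambda'}$ cuts $L$ along a Poisson process $\Lambda_b$ of intensity $b$. Thinning gives processes $\Lambda_u\subset\Lambda_b$ of intensity $u\le b$. Let $W_u$ be the subspace of $W$ vanishing on $\Lambda_u$.

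Each $W_u$ contains $V(S,\Gamma_\lambda\cup\Gamma_{\lambda'})|_L$. If $D_{\lambda+\lambda'}>0$, the latter a.s. contains a function that does not vanish at $0$. In particular $w_{\lambda+\lambda'}(\theta)>0$.

For $x\in L$, let $H_x$ be the complement in $W_u$ of the functions vanishing at $x$. Then $H_0$ is a.s. spanned by a single unit vector, so
$$\int\mathbb E\kappa_{H_x}(0)\,dx=\mathbb E\int\kappa_{H_0}(-x)\,dx=1.$$
Lemma A.3 gives $\dim W_b\le\dim W-b$, which proves (4).

If $D_{\lambda+s\lambda'}=0$, then $w_{\lambda+s\lambda'}=0$. So $w_{\lambda+s\lambda'}\le(w_\lambda-sb_{\lambda'})_+$ in all cases. Apply (2) to the successive measures $\lambda+\frac kn\lambda'$, sum over $k$, and let $n\to\infty$. This gives (5). ∎

## Appendix B. Proof of Proposition 4.2

Couple the processes $P_t=\Gamma_{t\lambda}$ so that they increase with $t$, and let $L=\mathbb R\theta$. For a family $\Gamma$ of lines, set
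$$\mathcal V(\Gamma)=\{\hat f:f\in C_c^\infty(O),\ \hat f=0\text{ on }\Gamma\},\qquad W(\Gamma)=\overline{\mathcal V(\Gamma)|_L}.$$
The space $\mathcal V(\Gamma)$ is stable under multiplication by polynomials, because differentiation does not enlarge supports.

By mollification, the closure of $\mathcal V(\Gamma)$ is the closed span of the spaces $V(K_n,\Gamma)$, where $(K_n)$ is a compact exhaustion of $O$. Proposition 3.1(1) shows that $\overline{\mathcal V(P_t)}$ and $V(O,P_t)$ have the same dimension, so they coincide a.s. Therefore
$$w(t):=\dim W(P_t)=w_{t\lambda}(\theta;O).$$

**Step 1: a deterministic hull.** Let $W^*(\Gamma)$ be the closure of the union of the spaces $W(\Gamma\setminus A)$ over finite $A\subset\Gamma$. It is unchanged when finitely many lines are deleted. So for every $R$, the space $W^*(P_t)$ depends only on the lines that miss $B_R$. By Kolmogorov's zero-one law it is a.s. deterministic.

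By stationarity, it is then invariant under translations of $L$. Every closed translation invariant subspace of $L^2(\mathbb R)$ has the form $PW_E$ [Ru, Theorem 9.17]. Hence $W^*(P_t)=PW_{E_t}$, and $E_t\supset E:=E_1$ up to null sets.

Almost surely, every $F=\hat f\in V(S,P_1)$ satisfies $F|_L\in PW_E$. By stationarity, $s\mapsto F(z+s\theta)$ belongs to $PW_E$ for all $z$ in a countable dense subset of $\theta^\perp$. By continuity, this holds for all $z$. Plancherel's theorem shows that $f$ vanishes a.e. outside $\{x:\theta\cdot x\in E\}$.

By minimality, $T$ is contained in that set up to a null set. If $x$ is a density point of $T$, then $\theta\cdot x$ is a density point of $E$. Thus
$$|E_t|\ge|E|\ge|\theta\cdot K|.\tag{7}$$

**Step 2: restoring deleted lines.** To each $y\in P_t$ we attach an affine function $a_y$ that vanishes on $y$. If $y$ misses $L$, we take $a_y=1$ on $L$. If $d=2$ and $y$ crosses $L$ at $s_y\theta$, we take $a_y(s\theta)=s-s_y$.

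Let $A\subset P_t$ be finite and $F\in\mathcal V(P_t\setminus A)$. If no line of $A$ meets $L$, then $F\prod_{y\in A}a_y$ lies in $\mathcal V(P_t)$ and agrees with $F$ on $L$. For $d\ge3$, a.s. no line of $P_t$ meets $L$. Hence $W(P_t)=W^*(P_t)$, and (7) proves the proposition in this case.

Let $d=2$, and suppose that the set $A'$ of lines of $A$ crossing $L$ is nonempty. The points $s_y$ are a.s. distinct. Lagrange interpolation of the constant $1$ gives scalars $\alpha_y$ such that
$$F|_L=\sum_{y\in A'}\alpha_y\Big(F\prod_{y'\in A\setminus\{y\}}a_{y'}\Big)\Big|_L .$$
The term of index $y$ belongs to $W(P_t\setminus\{y\})$. Consequently
$$W^*(P_t)\ominus W(P_t)=\overline{\sum_{y\in P_t}U_y},\qquad U_y=W(P_t\setminus\{y\})\ominus W(P_t).$$

**Step 3: a differential inequality.** Put $\Xi(\Gamma)=\kappa_{W(\Gamma)}(0)$. The Mecke formula [LP] reads
$$\mathbb E\sum_{y\in P_t}g(y,P_t)=t\,\mathbb E\int g(y,P_t\cup\{y\})\,d\mu_\lambda(y).$$
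Using in turn (7), Lemma A.2, this formula and Lemma A.3, we get for almost every $t\in(0,1)$
$$|E|-w(t)\le\mathbb E\sum_{y\in P_t}\kappa_{U_y}(0)=t\,\mathbb E\int\big(\Xi(P_t)-\Xi(P_t\cup\{y\})\big)\,d\mu_\lambda(y)\le-t\,w'(t).$$

The function $h=|E|-w$ is therefore nondecreasing and satisfies $h'\ge h/t$ almost everywhere. If $h(t)>0$, integrating $(\log h)'$ over $[t,1]$ gives $h(t)\le t\,h(1)\le t|E|$. The bound $h(t)\le t|E|$ is trivial otherwise. Hence $w(t)\ge(1-t)|E|$, and (7) concludes the proof. ∎

## Appendix C. Proof of Theorem 3.4: construction

**Lemma C.1.** *Let $\mathcal N$ be a space of trigonometric polynomials on $\mathbb R^d$, of finite linear dimension $n$. There are at most $2n^{1-1/d}$ lines parallel to the axes on whose union no nonzero element of $\mathcal N$ vanishes.*

*Proof.* Let $r_j$ be the largest dimension of the restriction of $\mathcal N$ to a line parallel to the $j$-th axis. By analyticity, for almost every such line and almost every choice of $r_j$ points on it, the values at these points determine the restriction.

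Choose generic sets $X_j\subset\mathbb R$ of size $r_j$ and a generic point $x$. Suppose that $P\in\mathcal N$ vanishes on $\prod_jX_j$. Enlarging one factor at a time, we see that it vanishes on $\prod_j(X_j\cup\{x_j\})$, hence at $x$. By Fubini's theorem, the $X_j$ can be fixed so that this holds for almost every $x$. Thus $n\le\prod_jr_j$.

Vanishing on a suitable line therefore lowers the dimension by at least $n^{1/d}$. By concavity, it lowers $n^{1-1/d}$ by at least $1-1/d\ge1/2$. We iterate. ∎

**Step 1: periodic families.** Choose an integer $q_0$ such that all $a_jq_0^{d-1}$ are integers, and let $q$ be a multiple of $q_0$. A line parallel to $u_j$ projects to a closed geodesic of length $q|u_j|$ in $\mathbb R^d/q\mathbb Z^d$. A *$q$-family* is the lift of $a_jq^{d-1}$ such geodesics for each $j$. It has uniform length density $|\lambda|$ and is parametrized by finitely many offsets.

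Let $S^+$ be compact and $Q_q=[0,1/q)^d$. Let $A$ be the set of $n\in\mathbb Z^d$ such that $n/q+Q_q$ meets $S^+$. Let $\mathcal P$ be the span of the functions $e^{-2\pi in\cdot\xi/q}$, $n\in A$, normed by the Euclidean norm of the coefficients. For $f\in L^2(S^+)$ and $x\in Q_q$, set
$$P_x(\xi)=\sum_{n\in A}f(x+n/q)\,e^{-2\pi in\cdot\xi/q}.$$
For a $q$-family $\Gamma$, Parseval's identity gives
$$\|\hat f\|^2=\int_{Q_q}\|P_x\|^2dx,\qquad\int_\Gamma|\hat f|^2=q^{-d}\int_{Q_q}\int_{\Gamma/q\mathbb Z^d}|P_x|^2\,dx .$$
So $\Gamma$ is stable for $S^+$ as soon as no nonzero element of $\mathcal P$ vanishes on it. This condition is the nonvanishing of a Gram determinant, which is analytic in the offsets. If it holds for one $q$-family, it holds for a dense set of offsets.

Call $S^+$ *good* if it is a finite union of closed rational boxes and the condition can be met for all large multiples $q$ of $q_0$.

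**Step 2: every $S$ in the statement lies in a good set.** Let $S$ be compact with $D_{t\lambda}(S)=0$, and let $t<t'<1$. Choose $\varepsilon>0$ such that
$$2(2\varepsilon)^{1-1/d}\le(1-t')\min_ja_j.$$
Take a bounded open set $O\supset S$ with $|O\setminus S|<\varepsilon$, and a finite union $S^+$ of closed rational boxes with $S\subset S^+\subset O$. Proposition 3.1 gives $D_{t\lambda}(O)<\varepsilon$. The spaces $V(O,\Gamma_{t\lambda}\cap B_R)$ decrease to $V(O,\Gamma_{t\lambda})$, so for some $R$,
$$\mathbb E\,\kappa_{V(O,\Gamma_{t\lambda}\cap B_R)}(0)<\varepsilon.$$

For each $j$, draw a Poisson number of geodesics parallel to $u_j$, with mean $ta_jq^{d-1}$ and independent uniform offsets. Their lift $\Gamma'$ is stationary. The offsets live in a torus of volume $q^{d-1}/|u_j|$, in which a ball of radius $R$ embeds when $q$ is large. Then $\Gamma'\cap B_R$ has the law of $\Gamma_{t\lambda}\cap B_R$, and $\mathbb E\kappa_{V(O,\Gamma')}(0)<\varepsilon$.

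Let $\mathcal N$ be the subspace of $\mathcal P$ vanishing on $\Gamma'$, with linear dimension $n(\Gamma')$. For large $q$, all cubes $n/q+Q_q$ with $n\in A$ lie in $O$. If $P\in\mathcal N$, then $F=P\,\widehat{\mathbf 1_{Q_q}}$ belongs to $V(O,\Gamma')$, with $\|F\|^2=q^{-d}\|P\|^2$ and $F(0)=q^{-d}P(0)$. Taking an orthonormal basis $(P_i)$ of $\mathcal N$ and using stationarity, we obtain
$$\varepsilon>q^{-d}\,\mathbb E\sum_i|P_i(0)|^2=q^{-d}\,\mathbb E\,n(\Gamma').$$

By Markov's inequality and the law of large numbers, for large $q$ some realization has $n(\Gamma')\le2\varepsilon q^d$ and at most $t'a_jq^{d-1}$ geodesics in each direction $j$. Lemma C.1 eliminates $\mathcal N$ with at most $(1-t')q^{d-1}\min_ja_j$ further geodesics parallel to the axes. We complete the result arbitrarily to a $q$-family. Hence $S^+$ is good.

**Step 3: one family for all good sets.** For fixed compact $S^+$, the Plancherel–Pólya inequality gives
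$$\sum_{n\in\mathbb Z^d}\ \sup_{n+[0,1]^d}|\nabla F|^2\le C\|F\|^2\qquad(F\in PW_{S^+}).$$
Translating each line of a stable family by at most $\tau\le1$ thus changes $(\int_\Gamma|F|^2)^{1/2}$ by at most $C'\tau\|F\|$. Stability survives when $\tau$ is small enough.

Enumerate the good sets as $S_1,S_2,\dots$, and start from a $q_0$-family of distinct lines. At stage $k$, view the current family as a $q_k$-family, where $q_k$ is a large multiple of $q_{k-1}$. Move its offsets by at most $\tau_k$ to make it stable for $S_k$.

Choose $\tau_k$ smaller than $2^{-k}$ times each tolerance obtained at earlier stages. Also choose it smaller than $2^{-k-2}$ times the initial separation between parallel lines. The limit family consists of distinct lines, has uniform density $|\lambda|$, and is stable for every $S_k$.

This proves the first sentence of part 1. If $|S|<\sigma(\lambda)$, then $|S|\le\sigma(t\lambda)$ for some $t<1$, and Theorem 3.3 gives the second.

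**Step 4: the upper bound in part 2.** As $C$ ranges over convex bodies, the functions $\theta\mapsto|\theta\cdot C|/\operatorname{diam}C$ are $1$-Lipschitz and bounded by $1$. Their isotropic means are bounded below by a positive constant. So if rational measures $\lambda_k$ converge weakly to an isotropic measure of mass $\ell$, then $I(\lambda_k)\to2\ell\beta_d^{-1/d}$.

If $\ell>\frac{\gamma_d}2\beta_d^{1/d}v^{1-1/d}$, we get $\sigma(\lambda_k)>v$ for large $k$, and part 1 applies. ∎

## Appendix D. Proof of Theorem 3.4: lower bound

Let $\Gamma$ be stable for all compact sets of volume at most $v$, and let $\ell=\ell^-(\Gamma)$.

### Dimension at least three

Let $\beta_dr^d=v$. On each line, take an arithmetic progression of step $1/(2r)$, and call the resulting family of points $\Lambda$. Shannon's formula gives
$$\sum_\Lambda|F|^2=2r\int_\Gamma|F|^2\qquad(F\in PW_{B_r}).$$
So $\Lambda$ samples $PW_{B_r}$ stably, and its lower density is at most $2r\ell$. By the perturbation estimate of Appendix C, a maximal $\tau$-separated subset of $\Lambda$ still samples stably when $\tau$ is small.

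Landau's theorem [La] says that a separated stable sampling set for $PW_{B_r}$ has lower density at least $|B_r|$. Hence $\ell\ge v/(2r)$, as claimed.

### Dimension two

**Step 1: finding equidistributed lines.** For a center $\xi_0$ and a scale $R$, define a measure on directions $\times\,\mathbb R^2$ by
$$\int g\,d\nu_{\xi_0,R}=R^{-2}\sum_{y\in\Gamma}\int_yg\Big(\theta_y,\frac{\xi-\xi_0}R\Big)\,d\xi .$$
Take centers and scales realizing $\ell$, and pass to a vague limit. Since $\Gamma$ has bounded length per unit ball, this limit has the form $d\lambda_\zeta(\theta)\,d\zeta$ with $|\lambda_\zeta|$ bounded. The mean of $|\lambda_\zeta|$ over $B_1$ is $\ell$.

Choose $\zeta_0$ with $|\lambda_{\zeta_0}|\le\ell$ that is a Lebesgue point of $\zeta\mapsto\int g\,d\lambda_\zeta$ for all $g$ in a countable dense set of continuous functions. Put $\lambda=\lambda_{\zeta_0}$. Zooming at $\zeta_0$ and extracting diagonally gives new centers and scales $R\to\infty$ along which $\nu_{\xi_0,R}\to\lambda\otimes d\zeta$. We translate each center to the origin.

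Write the lines as $\{\xi:n_y\cdot\xi=Rs_y\}$ with unit normals $n_y$. Let $g(n,s)=g(-n,-s)$ be continuous. Test the convergence against $g(n,n\cdot\zeta)\mathbf 1_{|n\cdot\zeta|\le1}\chi(\theta\cdot\zeta)$, where $\chi$ is an even bump of integral $1$. The discontinuities of this function form a null set for the limit, so
$$\frac1R\sum_{|s_y|\le1}g(n_y,s_y)\longrightarrow\iint_{-1}^1g(n_\theta,s)\,ds\,d\lambda(\theta).\tag{8}$$

We will show that $|Z_\lambda|\ge v$. The isoperimetric inequality then gives $v\le|\lambda|^2/\pi\le\ell^2/\pi$, which is the claim. Suppose instead that $S=Z_\lambda+\overline{B_{2\varepsilon}}$ has area at most $v$ for some $\varepsilon>0$.

**Step 2: a product vanishing on the nearby lines.** Set
$$H_R(\xi)=\prod_{|s_y|\le1}2\sin\Big(\frac\pi2\Big(\frac{n_y\cdot\xi}R-s_y\Big)\Big),\qquad u_R(\zeta)=\frac1R\log|H_R(R\zeta)|.$$
The function $H_R$ vanishes on $\Gamma\cap B_R$. Its spectrum lies in $\frac1{4R}\sum_{|s_y|\le1}[-n_y,n_y]$, which converges to $Z_\lambda$ by (8). Also $u_R\le M$ everywhere, for a constant $M$.

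The function $\varphi(s)=\log|2\sin(\pi s/2)|$ is even and $2$-periodic, with mean zero. It has continuous even periodic majorants with arbitrarily small mean. Apply (8) to these majorants, evaluated at $n\cdot\zeta-s$. By equicontinuity in $\zeta$,
$$\sup_{B_A}u_R\le o(1)\qquad\text{for every fixed }A.\tag{9}$$

For fixed $\rho>0$, the mean of $\varphi(n\cdot\zeta-s)$ over $\zeta\in B_\rho$ is continuous in $(n,s)$. Its integral over $s\in[-1,1]$ is zero. By (8), the mean of $u_R$ over $B_\rho$ tends to $0$, so
$$\sup_{B_\rho}u_R\ge-o(1).\tag{10}$$

**Step 3: localization.** Let $\psi$ be the Fourier transform of a smooth probability density supported in $B_1$. Choose $\alpha>0$ with $|\psi|\le e^{-3\alpha}$ outside $B_1$. Choose $\rho$ with $|\psi|\ge e^{-\alpha}$ on $B_\rho$, and $A$ with $|\psi|\le e^{-3\alpha-M/\varepsilon}$ outside $B_A$. For large $R$, the function
$$F_R(\xi)=H_R(\xi)\,\psi(\xi/R)^{\lfloor\varepsilon R\rfloor}$$
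belongs to $PW_S$. By (10),
$$\|F_R\|\ge|S|^{-1/2}\|F_R\|_\infty\ge e^{-\alpha\varepsilon R-o(R)}.$$
By (9) and the choice of $A$, we have $|F_R(\xi)|\le e^{-3\alpha\varepsilon R+o(R)}|\psi(\xi/R)|$ outside $B_R$. Since $F_R$ vanishes on $\Gamma\cap B_R$ and $\int_\Gamma|\psi(\xi/R)|^2=O(R^2)$, we get
$$\|F_R\|^{-2}\int_\Gamma|F_R|^2\longrightarrow0.$$
This contradicts stability for $S$. ∎

## Appendix E. Proof of Proposition 5.1

Translate $N\omega$ to the origin, and write $\Gamma=\Gamma_{\lambda^\omega}$. Since $\pi$ is continuous, the lines of $\Gamma^N$ meeting $B_R$ converge in total variation to those of $\Gamma$. This is the Poisson limit of a binomial process.

Let $F_R$ be the projection of $k_0$ onto $V(S,\Gamma\cap B_R)$, and define $F_R^N$ likewise from $\Gamma^N$. As $R\to\infty$, $F_R$ converges in $L^2$ to the projection of $k_0$ onto $V(S,\Gamma)$. By dominated convergence,
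$$\mathbb E\|F_R\|^2\to D_{\lambda^\omega}(S),\qquad\mathbb E\int_{|\xi|\ge R}|F_R|^2\to0.\tag{11}$$

*Upper bound.* Discarding data increases $e_\eta$, so
$$\limsup_N\mathbb E\,e_\eta(0;\Gamma^N)\le\mathbb E\,e_\eta(0;\Gamma\cap B_R).$$
As $\eta\to0$, weak limits of maximizers vanish on $\Gamma\cap B_R$. The right side therefore tends to $\mathbb E\|F_R\|^2$. We then let $R\to\infty$.

*Lower bound.* For every $F\in PW_S$, homogeneity gives
$$e_\eta(0;\Gamma^N)\ge2\operatorname{Re}F(0)-\|F\|^2-\eta^{-2}\int_{\Gamma^N}|F|^2.$$
Take $F=F_R^N$, so that $F(0)=\|F\|^2$. By analyticity, $F$ vanishes on the whole of each line of $\Gamma^N$ that meets $B_R$. Conditionally on these lines, the others are independent and avoid $B_R$. For large $N$, their mean length density is at most $C=1+2\delta\|\pi\|_\infty$. Hence
$$\liminf_N\mathbb E\,e_\eta(0;\Gamma^N)\ge\mathbb E\|F_R\|^2-C\eta^{-2}\,\mathbb E\int_{|\xi|\ge R}|F_R|^2 .$$
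Let $R\to\infty$ and use (11). ∎

## References

- [Ad] B. Ådlandsvik. Joins and higher secant varieties. *Math. Scand.* 61, 1987.
- [AFST] G. S. Alberti, A. Felisi, M. Santacesaria, S. I. Trapasso. Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. arXiv:2302.03577.
- [BBW1] J. Bigot, C. Boyer, P. Weiss. An analysis of block sampling strategies in compressed sensing. arXiv:1305.4446.
- [BBW2] C. Boyer, J. Bigot, P. Weiss. Compressed sensing with structured sparsity and structured acquisition. arXiv:1505.01619.
- [BC] A. T. Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. Preprint, 2023.
- [BFLT] S. Bertolini, E. Florit-Simon, L. Liehr, M. A. Taylor. Universal completeness of exponentials. arXiv:2609.20805.
- [BLL] H. J. Brascamp, E. H. Lieb, J. M. Luttinger. A general rearrangement inequality for multiple integrals. *J. Funct. Anal.* 17, 1974.
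- [BWB] C. Boyer, P. Weiss, J. Bigot. An algorithm for variable density sampling with block-constrained acquisition. arXiv:1310.4393.
- [CCKW] N. Chauffert, P. Ciuciu, J. Kahn, P. Weiss. Variable density sampling with continuous trajectories. arXiv:1311.6039.
- [Gh] S. Ghosh. Determinantal processes and completeness of random exponentials: the critical case. arXiv:1211.2435.
- [GRUV] K. Gröchenig, J. L. Romero, J. Unnikrishnan, M. Vetterli. On minimal trajectories for mobile sampling of bandlimited fields. arXiv:1312.7794.
- [GW] M. Golomb, H. F. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*, 1959.
- [JM] B. Jaye, M. Mitkovski. A sufficient condition for mobile sampling in terms of surface density. arXiv:2103.06340.
- [JMV] B. Jaye, M. Mitkovski, M. N. Vempati. A sharp sufficient condition for mobile sampling in terms of surface density. arXiv:2308.13509.
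- [La] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117, 1967.
- [LP] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- [Lu] W. Lück. *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory*. Springer, 2002.
- [MM] B. Matei, Y. Meyer. Simple quasicrystals are sets of stable sampling. *Complex Var. Elliptic Equ.* 55, 2010.
- [OU] A. Olevskii, A. Ulanovskii. Universal sampling and interpolation of band-limited signals. *Geom. Funct. Anal.* 18, 2008.
- [Ru] W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.
- [RUZ] A. Rashkovskii, A. Ulanovskii, I. Zlotnikov. On 2-dimensional mobile sampling. arXiv:2005.11193.
- [Sc] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
- [SW] R. Schneider, W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.
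- [UV] J. Unnikrishnan, M. Vetterli. Sampling high-dimensional bandlimited fields on low-dimensional manifolds. arXiv:1112.0136.
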